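# The Smallest Training Sets that Discrete Bayesian Networks Cannot Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling and Zhang proved that a discrete Bayesian network with at most $k$ parents per node cannot represent a $(k+1)$-XOR. This obstruction consists of $2^{k+1}$ examples. We determine how small an obstruction can be, for networks with a binary class, any number of finite-valued attributes and no hidden nodes. The smallest set of distinct labelled examples that no such network fits has exactly $(k^2+3k+4)/2$ members. If a fixed fraction $0<\varepsilon<1/2$ of the examples may be misclassified, the smallest size is $k^2\,2^{(2\sqrt2+o(1))\sqrt{\log_2 k}}$. It is attained, up to the $o(1)$ term, by examples of a monotone function, which contains no 2-XOR. If the permitted fraction is $k^{-\beta}$, with $0<\beta<1$ fixed, the constant $2\sqrt2$ becomes $2\sqrt{1-\beta}$. Thus $N$ examples can require about $\sqrt{2N}$ parents and never more, although the largest XOR among them has order at most $\log_2N$.

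## 1. Introduction

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph and a table for each node, giving the distribution of that node conditioned on its parents. The joint probability is the product of the table entries. When a BN is built as a classifier, it is usual to limit the number of parents in advance, so it matters which data such a limit excludes.

Throughout, the nodes are attributes $A_1,\dots,A_n$ and a class $C$. There are no hidden nodes. Each attribute has finitely many values, at least two, one of which is called $0$. The class takes the values $+1$ and $-1$. Logarithms are to base 2 unless written $\ln$.

**Definition 1** The *order* of a BN is the largest number of parents of a node, with $C$ counted like any other parent. A BN is an *Augmented Naive Bayes* (ANB) if $C$ is a parent of every attribute.

**Definition 2** A *training set* $D$ is a nonempty set of distinct attribute vectors $x$, each with a label $c(x)$. If $P(x)>0$, a BN assigns $+1$ to $x$ when $P(x,+1)\ge P(x,-1)$, and $-1$ otherwise. An example is an *error* if it is assigned the wrong label or has $P(x)=0$.

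A training set *contains an XOR* on a set $B$ of attributes if it includes $2^{|B|}$ examples of the following kind. They agree outside $B$, they run through all combinations of two chosen values of each attribute in $B$, and switching any one attribute in $B$ reverses the label. This is a $|B|$-XOR.

Ling and Zhang (2002) showed that no BN of order $k$ fits a $(k+1)$-XOR. They suggested looking for XORs in the data when choosing a structure. The largest XOR among $N$ examples can certify a need for at most $\log N$ parents. How many parents can $N$ examples really require, and how many if some errors are allowed?

**Definition 3** $N^*(k,\varepsilon)$ is the smallest size of a training set $D$ on which every BN of order at most $k$ makes more than $\varepsilon|D|$ errors. The number of attributes and their finite domains are unrestricted. Both the graph and the tables of the BN may depend on $D$.

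The XOR theorem gives $N^*(k,0)\le2^{k+1}$. We prove the following, where $o(1)$ refers to $k\to\infty$.

| Permitted error | $N^*(k,\varepsilon)$ | Hard training sets |
|---|---|---|
| $\varepsilon=0$ | $(k^2+3k+4)/2$ | overlapping 2-XORs |
| $\varepsilon=k^{-\beta}$, fixed $0<\beta<1$ | $k^2\,2^{(2+o(1))\sqrt{(1-\beta)\log k}}$ | many XORs of order $\Theta(\sqrt{\log k})$ |
| fixed $0<\varepsilon<1/2$ | $k^2\,2^{(2\sqrt2+o(1))\sqrt{\log k}}$ | examples of a monotone function |

For instance, the XOR that excludes ten parents has 2048 examples. A set of 67 examples also excludes ten parents, and no set of 66 does.

The constant in the last row does not depend on $\varepsilon$. As the coefficient of $\sqrt{\log k}$ passes $2\sqrt2$, the worst-case training error jumps from $o(1)$ to $1/2-o(1)$. All our hard sets are Boolean and defeat general BNs. All our fitting networks are ANBs with positive tables, and they work for arbitrary finite domains.

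## 2. Related Work

Jaeger (2003) related probabilistic classifiers on Boolean attributes to separation by polynomials. Varando, Bielza and Larrañaga (2015) described the decision function of a BN classifier as the sign of a sum of local terms, and proved a converse for graphs without V-structures. Varando et al. (2018) showed that the attributes of a represented XOR form a clique in the moral graph. Lemmas 1 and 2 below restate these ideas and the cancellation argument of Ling and Zhang. The hard set in Theorem 1 is a short deduction from them. The main content of that theorem is that no smaller set exists.

Nakamura et al. (2005) and Li and Yang (2018) studied the VC dimension and the related Euclidean dimension of a fixed graph. The VC dimension measures the largest set on which all labellings can be fitted. Our question concerns the smallest set on which some labelling cannot be fitted, whichever graph is chosen. We know of no earlier determination of this quantity, with or without errors.

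For polynomials, the error-free question has a known answer. The functions on $N$ points of the Boolean cube have a basis of monomials that is closed under taking divisors. See Moran and Rashtchian (2016, Theorem 3.2) and the earlier work cited there. Hence degree $k$ suffices whenever $N<2^{k+1}$, and the XOR is a smallest obstruction. Our results show that BNs of order $k$ fail on exponentially smaller sets than polynomials of degree $k$. We use the same kind of basis in Lemma 3.

Ling and Zhang also conjectured that a function whose largest XOR has order $m$ can be represented by a BN of order $m$. The function $x_1x_2\vee x_3x_4$ already contradicts this, since it is monotone but not linearly separable, and we claim no novelty for that observation. Theorem 3 shows more: at constant error, excluding 2-XORs does not even change the constant $2\sqrt2$.

Part (b) of Lemma 6 borrows the fingerprint idea of the container method (Kleitman and Winston, 1982; Saxton and Thomason, 2015). The induction in Lemma 7 and the random labelling in Theorem 3 are standard techniques.

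## 3. Fitting without Errors

### 3.1 Scopes and XORs

**Definition 4** Let $Y$ be $C$ or a child of $C$. The *scope* of $Y$ is the set of attributes among $Y$ and its parents.

A BN of order at most $k$ has at most $n+1$ scopes, each with at most $k$ attributes.

**Lemma 1** *For every BN there is a real function $\Phi=\sum_Y\Phi_Y$, with $\Phi_Y$ depending only on the scope of $Y$, such that $c(x)\Phi(x)>0$ for every correctly classified example $x$.*

**Proof:** Let $Q(x,c)$ be the product of the table entries of $C$ and its children. Suppose $P(x)>0$. The other factors of $P(x,c)$ are positive and independent of $c$. So the BN compares $Q(x,+1)$ with $Q(x,-1)$, and at least one of these is positive.

Replace all zero entries in $Q$ by a sufficiently small positive number. This changes none of these finitely many comparisons. Take $\Phi(x)=\ln Q(x,+1)-\ln Q(x,-1)$, plus a small positive constant to resolve ties. ∎

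**Lemma 2** *If a BN correctly classifies all examples of an XOR on $B$, then some scope contains $B$.*

**Proof:** Otherwise each $\Phi_Y$ ignores an attribute of $B$. Pairing the examples that differ only in that attribute gives $\sum_xc(x)\Phi_Y(x)=0$, where the sum is over the XOR. Thus $\sum_xc(x)\Phi(x)=0$, contrary to Lemma 1. ∎

### 3.2 A Basis Adapted to the Training Set

**Definition 5** A *literal* is a condition $A_i=a$ with $a\ne0$. A *pattern* $F$ is a set of literals on distinct attributes. The function $\chi_F$ is 1 where all its literals hold, and 0 elsewhere. A family of sets is *down-closed* if it contains all subsets of its members.

**Lemma 3** *For every training set $D$ of size $N$, there is a down-closed family $\Delta$ of $N$ patterns such that $\{\chi_F:F\in\Delta\}$ is a basis of the real functions on $D$.*

**Proof:** The functions $\chi_F$ span all functions of the attributes. Give the literals distinct powers of two as weights, and let the weight of a pattern be the sum over its literals. Scan the patterns by increasing weight. Keep $F$ if $\chi_F$, restricted to $D$, is not a linear combination of the functions of lighter patterns. The kept patterns give a basis.

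Suppose that $F'\subseteq F$ and that $F'$ was rejected. Multiply the expression for $\chi_{F'}$ by $\chi_{F\setminus F'}$. Each term $\chi_J$ becomes either zero or $\chi_{J\cup(F\setminus F')}$, and the latter pattern is lighter than $F$. So $F$ is rejected too. ∎

Fix such a family $\Delta$ for each $D$, and call its members *faces*. A face has at most $\log N$ literals, because all its subsets are faces.

**Lemma 4** *Order the attributes, and give each $A_i$ a set $\Pi_i$ of at most $k-1$ earlier attributes. Suppose that, whenever $A_i$ is the last attribute of a face, the other attributes of that face lie in $\Pi_i$. Then an ANB of order at most $k$ fits $D$ without error. In particular, such an ANB exists if $n\le k$.*

**Proof:** Expand $c$ in the basis and group the faces by their last attribute. On $D$ this gives
$$c(x)=g_0+\sum_i g_i(x_i,x_{\Pi_i}),\qquad g_i(0,\cdot)=0 .$$
Let $P(C=c)$ be proportional to $e^{cg_0/2}$. For $a\ne0$ put
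$$P(A_i=a\mid x_{\Pi_i},c)=\eta\,e^{c\,g_i(a,x_{\Pi_i})/2},$$
and give the remaining probability to the value $0$. As $\eta\to0$, the log-odds $\ln\bigl(P(x,+1)/P(x,-1)\bigr)$ tend to $c(x)$ on $D$. So a small $\eta>0$ suffices. If $n\le k$, let $\Pi_i$ consist of all earlier attributes. ∎

### 3.3 The Smallest Obstruction

**Theorem 1** *For every $k\ge1$,*
$$N^*(k,0)=1+(k+1)+\binom{k+1}2=\frac{k^2+3k+4}{2}.$$

**Proof:** Take $k+1$ Boolean attributes and all vectors with at most two ones. Label a vector $-1$ exactly when it has a single one. This set has the stated size and contains an XOR on every pair of attributes. By Lemma 2, a BN that fits it has every pair inside a scope.

Suppose this BN has order at most $k$. Let $Y$ be the last node, in a topological order, among $C$ and its children. If $Y=C$, there is only one scope, and it omits an attribute. Otherwise $Y$ is an attribute that belongs to no scope but its own, and that scope omits an attribute. In both cases some pair lies in no scope, a contradiction.

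Now let $D$ be any smaller training set. Join two attributes by an edge if they occur together in a face. A subgraph of minimum degree at least $k$ would have at least $k+1$ vertices and $\binom{k+1}2$ edges. Since $\Delta$ is down-closed, each such vertex would give a face of size one, and each such edge a face of size two. Together with the empty face, these would be more than $|D|$ distinct faces.

So every nonempty subgraph has a vertex of degree at most $k-1$. Remove such vertices one at a time, and list the attributes in reverse order of removal. Each has at most $k-1$ earlier neighbours. Apply Lemma 4 with these neighbours as $\Pi_i$. ∎

## 4. Fitting with Errors

Throughout this section,
$$L=\log k,\qquad \ell=\lceil3L\rceil,\qquad r=k-\ell .$$
The training sets that we fit have size $N\le k^22^{3\sqrt L}$. We take $k$ large enough that
$$r\ge k/2,\qquad r\ge2\ell,\qquad N<2^\ell,\qquad \ell N^{1/3}\le r/2 .$$
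Every face then has at most $\ell$ literals, at most $\ell^2$ subsets of size at most two, and at most $\ell^3$ subsets of size at most three. All asymptotic estimates are uniform in $D$ and $n$.

### 4.1 From Covers to Networks

A set of attributes *covers* a face if it contains all the attributes of that face. The next lemma turns a cover of most faces into a classifier. To get around the normalization of the tables, it puts surplus probability on configurations that never occur in $D$.

**Lemma 5** *Let $Z_1,\dots,Z_q$ be disjoint groups of $\ell$ attributes each. For each $j$, let $S_j$ be a set of at most $r$ attributes, disjoint from $Z_j\cup\dots\cup Z_q$. If all but $E$ faces are covered by some $S_j$, then an ANB of order at most $k$ makes at most $E$ errors on $D$.*

**Proof:** The functions of the $N-E$ covered faces are linearly independent on $D$. Their evaluation matrix therefore has an invertible square submatrix on some $N-E$ examples. Hence some linear combination of them equals $c(x)$ on those examples. Write it as $\sum_j\Phi_j(x_{S_j})$.

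Since $N<2^\ell$, each group $Z_j$ has a joint value $z_j^*$ that occurs in no example. For small $\eta>0$, put
$$P(Z_j=z\mid x_{S_j},c)=\eta\,e^{c\,\Phi_j(x_{S_j})/2}\qquad(z\ne z_j^*),$$
and give the remaining probability to $z_j^*$. Factor this distribution by the chain rule. The parents of an attribute in $Z_j$ are then $C$, the members of $S_j$, and at most $\ell-1$ members of $Z_j$. There are at most $k$ of them.

Let $C$ be a uniform root. Let each ungrouped attribute be uniform, with $C$ as its only parent. The disjointness assumption makes the graph acyclic. On $D$ the log-odds are exactly $\sum_j\Phi_j$. ∎

We cover small faces at random. Other faces are covered cheaply when they overlap many faces.

**Lemma 6** *Let $U$ be a set of $tr$ attributes, where $t\ge1$, and let $\mathcal F\subseteq\Delta$ consist of faces covered by $U$. Write $\deg\sigma$ for the number of members of $\mathcal F$ containing $\sigma$. For any $u\ge0$ and $T\ge1$, there are at most*
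$$\ell(2t)^u+\frac{2\ell^3|\mathcal F|}{Tr}+2 \tag{1}$$
*subsets of $U$, each of size at most $r$, such that a face $F\in\mathcal F$ is covered by one of them whenever*

*(a) $|F|\le u$, or*

*(b) $\deg\sigma\ge T$ for all $\sigma\subseteq F$ with $|\sigma|\le3$.*

**Proof:** For (a), a uniformly random $r$-subset of $U$ covers $F$ with probability at least
$$\Bigl(\frac{r-\ell}{tr}\Bigr)^{|F|}\ge(2t)^{-u}.$$
Take $\lceil\ell(2t)^u\rceil$ independent subsets. The probability that they miss some face satisfying (a) is at most $Ne^{-\ell}<1$.

For (b), put $K=N^{1/3}$. For each pattern $\sigma$ of size at most two, define the set of literals
$$W_\sigma=\bigl\{v:\ \deg(\sigma\cup\{v\})\ge\max(T,\ \deg\sigma/K)\bigr\}.$$
Literals of $\sigma$ itself are allowed as $v$. Since $\sum_v\deg(\sigma\cup\{v\})\le\ell\deg\sigma$, we have
$$|W_\sigma|\le\ell K\le r/2,\qquad \sum_\sigma|W_\sigma|\le\frac\ell T\sum_\sigma\deg\sigma\le\frac{\ell^3|\mathcal F|}{T}.$$

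Let $F$ satisfy (b), and start with $\sigma=\emptyset$. As long as some $v\in F$ has $\deg(\sigma\cup\{v\})<\deg\sigma/K$, add $v$ to $\sigma$. Three additions would give $\deg\sigma<|\mathcal F|/N\le1$, which is impossible since $\sigma\subseteq F$. So the process stops with $|\sigma|\le2$. The stopping rule and (b) then give $F\subseteq W_\sigma$.

Pack the sets $W_\sigma$ one after another into bins of capacity $r$, opening a new bin when the next set does not fit. Each bin but the last receives total size more than $r/2$. So there are at most $1+2\ell^3|\mathcal F|/(Tr)$ bins. Finally, replace the literals in each bin by their attributes. ∎

### 4.2 Polynomially Small Error

We first treat a range of errors in which XORs still give essentially the smallest obstructions. The argument also introduces the balance that underlies the main theorem. With $tk$ attributes, random sets cover faces up to a size $u$ inversely proportional to $\log t$. A larger face brings at least $2^u$ faces with it. The factor beyond $k^2$ comes from minimizing $t2^u$.

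**Theorem 2** *For every fixed $0<\beta<1$, as $k\to\infty$,*
$$N^*(k,k^{-\beta})=k^2\,2^{(2+o(1))\sqrt{(1-\beta)\log k}}.$$

**Proof:** Put $L'=(1-\beta)L$. Fix $0<\delta<1/2$ with $(1+\delta)(1-\beta)<1$.

*Every smaller set can be fitted.* Let $N\le k^22^{(2-4\delta)\sqrt{L'}}$. By Lemma 4 we may assume $n>k$. Put $s=\lfloor k^{1-\beta}/\ell^2\rfloor$, and let $U_0$ be the set of all attributes.

As long as $|U_i|>r$, consider the faces covered by $U_i$. Let $R_i$ consist of the $s\ell$ attributes of $U_i$ that occur in the fewest of these faces. Let $\mathcal F_i$ consist of those of these faces that involve an attribute of $R_i$. Put $U_{i+1}=U_i\setminus R_i$. The faces have at most $\ell N$ literals in total, so averaging gives
$$|\mathcal F_i|\le s\ell^2N/|U_i|.$$
In particular $|\mathcal F_0|\le k^{-\beta}N$. We will cover all other faces.

For $i\ge1$, apply Lemma 6 to $\mathcal F_i$ and $U_i$, with
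$$t=|U_i|/r,\qquad y=\log(2t),\qquad u=(1-\delta)^2L'/y,\qquad T=\max(1,2^{u-4}).$$
Every $F\in\mathcal F_i$ with $|F|>u$ satisfies (b). Indeed, choose $v\in F$ whose attribute is in $R_i$. If $\sigma\subseteq F$ and $|\sigma|\le3$, then all patterns between $\sigma\cup\{v\}$ and $F$ belong to $\mathcal F_i$, and there are at least $T$ of them. So all of $\mathcal F_i$ is covered.

By the inequality of arithmetic and geometric means,
$$\log(tT)\ge y+u-5\ge(2-2\delta)\sqrt{L'}-5 .$$
The number (1) of sets is therefore at most
$$\ell k^{(1-\delta)^2(1-\beta)}+\frac{2\ell^5sN}{tTr^2}+2\ \le\ o(s)+8\ell^5s\,2^{5-2\delta\sqrt{L'}}=o(s).$$

Divide each $R_i$ into $s$ groups of size $\ell$. Assign the sets covering $\mathcal F_i$ to distinct groups of $R_{i-1}$. If $R_p$ is the last batch, assign the set $U_{p+1}$, which has at most $r$ attributes, to a group of $R_p$. Unused groups receive the empty set.

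List the groups from those of $R_p$ down to those of $R_0$. The disjointness condition of Lemma 5 holds, and every face outside $\mathcal F_0$ is covered. We obtain an ANB with at most $k^{-\beta}N$ errors.

*A hard set.* Put
$$\tau=\lceil\sqrt{L'}\rceil,\quad t=2^\tau,\quad d=\lceil(1+2\delta)L'/\tau\rceil,\quad w=\lceil k^{(1+\delta)(1-\beta)}\rceil .$$
Take $tk$ Boolean *main* attributes. Let each of them own $3k$ independently chosen *blocks*. A block consists of its owner and a uniformly random set of $d$ other main attributes.

Fix sets $Z$ and $S$ of main attributes with $|Z|=w$ and $|S|=k$. A block lies in $S$ with probability at most $t^{-d}$. So the probability that $S$ contains at least $k$ blocks owned by members of $Z$ is at most
$$\binom{3kw}{k}t^{-dk}\le(3ewt^{-d})^k\le\bigl(6e\,k^{-\delta(1-\beta)}\bigr)^k .$$
Since $w\le k$, there are at most $(et)^{2k}$ pairs $(Z,S)$. Also $t=k^{o(1)}$. Hence we can fix the blocks so that this event occurs for no pair.

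Add $\ell$ Boolean *index* attributes, and give each block its own value of them. This is possible because $3tk^2<2^\ell$. For each block, include the $2^{d+1}$ examples of an XOR on that block, with its index value and with all other main attributes equal to 0. These XORs have no examples in common. The training set has size
$$N=3tk^22^{d+1}=k^22^{(2+2\delta+o(1))\sqrt{L'}}.$$

Given a BN of order at most $k$, let $Z$ be the last $w$ main attributes in a topological order. A scope meeting $Z$ must be the scope of a member of $Z$, of an index attribute, or of $C$. There are at most $w+\ell+1\le2w$ such scopes. Each contains fewer than $k$ of the $3kw$ blocks owned by $Z$.

At least $kw$ blocks therefore lie in no scope. By Lemma 2, each causes an error. The fraction of errors is at least
$$kw/N=k^{-\beta+\delta(1-\beta)-o(1)}>k^{-\beta}.$$
Since $\delta$ can be arbitrarily small, the theorem follows. ∎

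### 4.3 Constant Error

A down-closed family with one member of size $u$ has at least $2^u$ members. If a substantial fraction of its members are that large, it must have about $4^u$ members. This accounts for the extra factor $\sqrt2$ in the exponent.

**Lemma 7** *Let $0<\delta<1$ and $\rho>0$. Let $\Lambda$ be a nonempty down-closed family with $|\Lambda|\le4^{(1-\delta)\rho}$. Then at most $e^{-\delta^2\rho/2}|\Lambda|$ of its members have size at least $\rho$.*

**Proof:** Put $p=\log(2+\delta)>1$. We first show, by induction on $|\Lambda|$, that every nonempty down-closed family satisfies
$$\sum_{F\in\Lambda}(1+\delta)^{|F|}\le|\Lambda|^p. \tag{2}$$
This is clear for $\Lambda=\{\emptyset\}$. Otherwise choose an element $v$ of some member. The members avoiding $v$ form a down-closed family of some size $a$. The members containing $v$, with $v$ removed, form a down-closed family of size $b$, where $1\le b\le a$.

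By induction, the sum in (2) is at most $a^p+(2^p-1)b^p$. This is at most $(a+b)^p$, because $(z+1)^p-z^p$ is increasing in $z$ and $a/b\ge1$. This proves (2).

The fraction of members of size at least $\rho$ is thus at most
$$|\Lambda|^{p-1}(1+\delta)^{-\rho}\le(1+\delta/2)^{2(1-\delta)\rho}(1+\delta)^{-\rho}\le e^{\delta(1-\delta)\rho-(\delta-\delta^2/2)\rho}=e^{-\delta^2\rho/2}.\qquad∎$$

We can now prove the main theorem.

**Theorem 3** *Fix $0<\gamma<1$. The following hold for all sufficiently large $k$.*

*(i) On every training set of size at most $k^22^{(2\sqrt2-\gamma)\sqrt{\log k}}$, some ANB of order at most $k$ errs on at most a fraction $1/\log k$ of the examples.*

*(ii) There is a training set of size at most $k^22^{(2\sqrt2+\gamma)\sqrt{\log k}}$, labelled by a monotone Boolean function, on which every BN of order at most $k$ errs on at least a fraction $1/2-O(1/\sqrt{\log k})$ of the examples.*

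*Consequently, for every fixed $0<\varepsilon<1/2$,*
$$N^*(k,\varepsilon)=k^2\,2^{(2\sqrt2+o(1))\sqrt{\log k}}.$$

**Proof:** Fix $0<\delta<1/2$, sufficiently small in terms of $\gamma$.

*(i)* Let $N\le k^22^{(1-2\delta)\sqrt{8L}}$. By Lemma 4 we may assume $n>k$. Put $s=\lfloor n/\ell^3\rfloor$, and let $R$ consist of the $s\ell$ attributes that occur in the fewest faces. At most $s\ell^2N/n\le N/\ell$ faces involve an attribute of $R$.

Apply Lemma 6 to $\mathcal F=\Delta$ and the set of all attributes, with
$$t=n/r,\qquad y=\log(2t),\qquad u=(1-\delta)L/y,\qquad
T=\begin{cases}4^{(1-\delta)(u-3)}&\text{if }y\le4\sqrt L,\\ 1&\text{otherwise.}\end{cases}$$
In the first case $u\ge\sqrt L/8>3$, so $T\ge1$. In that case
$$\log(tT)\ge y+\frac{2(1-\delta)^2L}{y}-7\ge(1-\delta)\sqrt{8L}-7 .$$
The final bound also holds in the second case, where $\log t>4\sqrt L-1$. The number (1) of sets is therefore at most
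$$\ell k^{1-\delta}+\frac{2\ell^3nN}{tTr^2}+2\ \le\ o(s)+8\ell^3n\,2^{7-\delta\sqrt{8L}}=o(s).$$

We count the faces left uncovered. In the second case there are none, since every face satisfies (b). In the first case, an uncovered face $F$ has $|F|>u$ and contains some $\sigma$ with $|\sigma|\le3$ and $\deg\sigma<T$.

For such a $\sigma$, the family $\{F'\setminus\sigma:\sigma\subseteq F'\in\Delta\}$ is down-closed and has $\deg\sigma$ members. By Lemma 7 with $\rho=u-3$, at most $e^{-\delta^2(u-3)/2}\deg\sigma$ faces of size greater than $u$ contain $\sigma$. Summing over $\sigma$, the number of uncovered faces is at most
$$e^{-\delta^2(u-3)/2}\,\ell^3N\le N/\ell .$$

Delete the attributes of $R$ from all the covering sets. Divide $R$ into $s$ groups of size $\ell$, and assign the covering sets to distinct groups. Lemma 5 gives an ANB with at most $2N/\ell\le N/L$ errors.

*(ii)* Put
$$\tau=\lceil\sqrt{2L}\rceil,\quad t=2^\tau,\quad n=tk,\quad d=\lceil(1+\delta)L/\tau\rceil,\quad m=2\lceil(1+\delta)d\rceil,\quad M=nk\ell .$$
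Then $m=((1+\delta)^2+o(1))\sqrt{2L}$, and both $t$ and $2^m$ are $k^{o(1)}$. We use $n$ Boolean attributes.

*Step 1: the blocks.* There are $M$ blocks of $m$ attributes each with these properties:

- **(B1)** Every set of at most $k$ attributes has $d$ or more attributes in common with fewer than $k$ blocks.
- **(B2)** Any two blocks have fewer than $m/2$ attributes in common.

To see this, choose the blocks independently and uniformly. A block has at least $d$ attributes in a given $k$-set with probability at most $2^mt^{-d}\le2^mk^{-1-\delta}$. So (B1) fails with probability at most
$$\binom nk\binom Mk\bigl(2^mk^{-1-\delta}\bigr)^k\le\bigl(e^2t^2\ell\,2^mk^{-\delta}\bigr)^k=o(1).$$
Property (B2) fails with probability at most $M^22^m(m/n)^{m/2}$. This is $o(1)$, since $M=k^{2+o(1)}$, $m/n\le1/k$ and $m\to\infty$.

*Step 2: the labels within a block.* Let $H$ be the set of vectors in $\{0,1\}^m$ with exactly $m/2$ ones, and put $h=|H|\ge2^m/(m+1)$. The multilinear polynomials of degree less than $d$ in $m$ variables form a space of dimension
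$$q=\sum_{j<d}\binom mj\le2^me^{-\Omega(m)}.$$
The bound follows from Hoeffding's inequality, since $d\le m/(2+2\delta)$.

Such a polynomial labels $z\in H$ with $+1$ if it is positive at $z$, and with $-1$ otherwise. These labellings have VC dimension at most $q$. By the lemma of Sauer (1972), there are at most $\sum_{j\le q}\binom hj\le(h+1)^q\le2^{mq}$ of them.

By Hoeffding's inequality again, a uniformly random labelling agrees with a fixed one on more than $(1/2+1/m)h$ points with probability at most $e^{-2h/m^2}$. We have $mq=o(h/m^2)$. So there is a labelling $g$ of $H$ that agrees with each polynomial labelling on at most $(1/2+1/m)h$ points.

*Step 3: the training set.* For each block, include all vectors that have exactly $m/2$ ones, all inside the block. Identify them with $H$ and label them by $g$. By (B2), different blocks give different examples. The size of the training set is
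$$Mh\le k^2t\ell\,2^m=k^22^{(1+(1+\delta)^2+o(1))\sqrt{2L}},$$
which is within the stated bound when $\delta$ is small.

Extend the labels by giving $+1$ to all vectors with more than $m/2$ ones, and $-1$ to all remaining unlabelled vectors. The resulting function is monotone. In particular it contains no 2-XOR, since in a 2-XOR some change of an attribute from 0 to 1 lowers the label.

*Step 4: the errors.* Take any BN of order at most $k$. By (B1), at most $(n+1)k\le2M/\ell$ blocks have $d$ or more attributes in common with some scope.

Consider any other block, and set all attributes outside it to 0. Each term $\Phi_Y$ of Lemma 1 now depends on fewer than $d$ Boolean variables. So $\Phi$ becomes a multilinear polynomial of degree less than $d$. By Lemma 1 and Step 2, the BN is correct on at most $(1/2+1/m)h$ examples of this block.

The overall fraction classified correctly is at most
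$$\frac12+\frac1m+\frac2\ell=\frac12+O\Bigl(\frac1{\sqrt L}\Bigr).$$
This proves (ii). The formula for $N^*(k,\varepsilon)$ follows because $\gamma$ is arbitrary. ∎

Solving Theorems 1 and 3 for $k$ expresses them in terms of the amount of data.

**Corollary 1** *For $N\ge2$, the least order that suffices to fit every training set of at most $N$ examples without error is*
$$\left\lfloor\frac{\sqrt{8N-7}-1}{2}\right\rfloor .$$
*If a fixed fraction $0<\varepsilon<1/2$ of errors is allowed, the least sufficient order is $\sqrt N\,2^{-(1+o(1))\sqrt{\log N}}$ as $N\to\infty$. The latter formula also holds when only training sets labelled by monotone Boolean functions are considered.*

## 5. Conclusions

For BNs with a binary class and no hidden nodes, we have determined how far the XOR obstruction of Ling and Zhang can be compressed. Its $2^{k+1}$ examples can be replaced by $(k^2+3k+4)/2$, and by no fewer. With $k^{2+o(1)}$ examples, every network of order $k$ can be held to an accuracy of $1/2+o(1)$, even when the target contains no 2-XOR. So finding no XORs in the data gives no worst-case assurance that a sparse network will fit.

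These results concern representation. Our fitting networks do not use maximum-likelihood tables, and we make no claim about their accuracy on unseen examples.

One range of errors remains open. The coefficient of $\sqrt{\log k}$ is $2\sqrt2$ for constant $\varepsilon$, whereas the coefficient in Theorem 2 tends to 2 as $\beta\to0$. The proofs suggest that the passage between these values takes place when $\log(1/\varepsilon)$ is proportional to $\sqrt{\log k}$. We have not determined its shape.
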